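# Lower Bounds for Oblivious and Uniform Methods in Distributed Convex Optimization with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations it takes to solve a normalized convex optimization problem whose constraints are distributed over $m$ compute nodes, when the objective value and the constraints of every node must be accurate up to a small $\varepsilon$. We study span methods, which on affine constraints form linear combinations of local projections. The ADMM extension of Giesen and Laue is such a method, and its last iterate needs $\Omega(m/\varepsilon^2)$ iterations in the worst case. We prove that every span method needs $\Omega(\sqrt m/\varepsilon)$ iterations if its coefficients are independent of the data. This holds already for $m$ lines in the plane, with unlimited memory and all-to-all communication. The same bound holds for data-dependent coefficients if all nodes share them and communicate by averaging. Both bounds are tight, whereas coefficients that depend on both the data and the node achieve $O(1/\varepsilon)$. For data-independent coefficients we also determine the complexity on every connected network up to a logarithmic factor.

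## 1 Introduction

A convex optimization problem with too many constraints for one machine can be solved by splitting the constraints into $m$ batches, one for each compute node. More nodes make an iteration cheaper, but they can also increase the number of iterations. Here we determine how large this increase must be for methods like the alternating direction method of multipliers (ADMM).

Giesen and Laue [1] extended ADMM to this setting. In their algorithm every node solves an unconstrained subproblem and a central node averages the solutions. They observed experimentally that the number of iterations less than doubles when $m$ grows from 4 to 16, and they left convergence rates for future work. There are many standard ways to speed up such a scheme, among them relaxation, momentum, restarts, and penalty parameters that vary over time or between nodes.

These modifications remain *span methods*: on affine constraints, they only form linear combinations of projections onto the local feasible sets. Usually they are also *oblivious*, meaning that the coefficients do not depend on the data, or *uniform*, meaning that all nodes use the same coefficients and communicate by averaging. Our key contribution is that either property alone costs a factor of $\sqrt m$. For the normalized instances of Section 2 and error $\varepsilon<1/100$, we obtain the following worst-case bounds.

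| Method | Iterations | Reference |
|---|---|---|
| ADMM extension [1], last iterate, any constant penalty | $\Omega(m/\varepsilon^2)$ | Proposition 1 |
| Best oblivious span method | $\Theta(\sqrt m/\varepsilon)$ | Theorems 1 and 3 |
| Best uniform span method | $\Theta(\sqrt m/\varepsilon)$ | Theorems 2 and 3 |
| Best unrestricted span method | $O(1/\varepsilon)$ | Theorem 4 |

The main result is the lower bound for oblivious methods. These may treat every node differently, so the usual reduction to a polynomial in a single matrix is not available. We reduce instead to an approximation problem on a discrete torus. The resulting separation contrasts with unconstrained smooth or Lipschitz convex minimization in high dimension, where fixed coefficients attain the optimal worst-case rates [2].

**Related work.** The ergodic $O(1/k)$ rate of ADMM is well known [3]. Xiong and Xu [4] recently proved it for an ADMM with nonlinear convex constraints. Theorem 3 is an analysis of this kind that tracks the dependence on $m$. Theorem 4 combines smoothing with the accelerated minimax method of Nesterov [5], in the form of Tseng [6]. We claim no new technique for either upper bound.

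Lower bounds for distributed and finite-sum optimization were given by Arjevani and Shamir [7], Woodworth and Srebro [8], Scaman et al. [9] and, for affine constraints, Yarmoshik et al. [10]. Their arguments also apply to adaptively chosen coefficients. By Theorem 4, no such argument can give a bound that grows with $m$ for our problem class with a central node. Arjevani and Shamir [11, 12] obtained lower bounds for oblivious methods through polynomial approximation, and we follow this strategy. Their bounds count oracle calls for smooth objectives and finite sums, not parallel iterations. The lower bounds of Ryu [13] and of Malitsky and Tam [14] for splittings with fixed coefficients concern memory. We are not aware of an earlier lower bound of order $\sqrt m/\varepsilon$ for the largest constraint violation.

On the Boolean cube, our approximation problem is that of the OR function. It was solved by Nisan and Szegedy [15], and the small-error version appears in Buhrman et al. [16]. That case gives $\Omega(\sqrt m)$, and the case of two nodes gives $\Omega(1/\varepsilon)$. We need the product of the two bounds. Similar products occur in composition theorems for Boolean functions [17]. Our direct proof tests a polynomial against two distant sets, a device from spectral graph theory [18]. The proof of Theorem 2 adapts Nemirovsky's Chebyshev construction [19].

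## 2 Problems with distributed constraints

Throughout, $m\ge2$ is the number of nodes, $k\ge1$ is the number of iterations, and $\|\cdot\|$ is the Euclidean norm. We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad g_i(x)\le0,\quad h_i(x)=0,\quad i=1,\dots,m,$$

where $f$ and the components of $g_i$ are real-valued and convex, and the maps $h_i$ are affine. Node $i$ holds $g_i$ and $h_i$, and $f$ is known everywhere. With $f^*$ the optimal value, let

$$v_i(x)=\big\|\big(\max\{0,g_i(x)\},\,h_i(x)\big)\big\|,\qquad v(x)=\max_i v_i(x),\qquad \operatorname{err}(x)=\max\{|f(x)-f^*|,\,v(x)\}.$$

Taking the maximum over the nodes matters. An average would allow a method to ignore one batch when $m$ is large, and a sum would grow when batches are merely duplicated.

An instance is *normalized* if

1. it has an optimal solution with $\|x^*\|\le1$,
2. every $v_i$ is 1-Lipschitz, and
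3. $f(x)+v(x)\ge f^*$ for all $x$.

The third condition holds if there are Lagrange multiplier vectors for the batches whose norms sum to at most one. Hence any instance with Lipschitz constraints, an optimal solution and Lagrange multipliers can be normalized by rescaling. The third condition implies

$$\operatorname{err}(x)\le f(x)-f^*+2v(x).\tag{1}$$

Our lower bounds use only *affine instances*. These have $f=0$, no inequality constraints, and $h_i(x)=A_i(x-c)$, where $\|c\|\le1$ and $A_i$ has orthonormal rows, possibly none. With $Q_i=A_i^\top A_i$, the projection onto the feasible set of node $i$ is

$$P_i(y)=y-Q_i(y-c),$$

and $v_i$ is the distance to this set. Affine instances are therefore normalized. Since $Q_i^2=Q_i$, all vectors $u,w$ satisfy

$$P_i(u+Q_iw)=u+Q_i(c-u).\tag{2}$$

We write $\bar Q=\frac1m\sum_iQ_i$. An instance is *$\kappa$-regular* if every $x$ is within distance $\kappa\,v(x)$ of the feasible set.

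## 3 ADMM extension and span methods

The algorithm of [1] starts with all variables at zero. On an affine instance it performs the updates

$$\begin{aligned}
x_i^{t+1}&=\operatorname*{argmin}_x\ \tfrac\rho2\|h_i(x)\|^2+(\eta_i^t)^\top h_i(x)+\tfrac\rho2\|x-z^t\|^2+(\lambda_i^t)^\top x,\\
z^{t+1}&=\tfrac1m\textstyle\sum_ix_i^{t+1},\qquad
\eta_i^{t+1}=\eta_i^t+\rho\,h_i(x_i^{t+1}),\qquad
\lambda_i^{t+1}=\lambda_i^t+\rho\,(x_i^{t+1}-z^{t+1}).
\end{aligned}$$

Set $z^{-1}=0$. The optimality condition for $x_i^t$ gives $A_i^\top\eta_i^t+\lambda_i^t=-\rho(z^t-z^{t-1})$, which also holds for $t=0$. Substituting this into the optimality condition for $x_i^{t+1}$ yields

$$x_i^{t+1}=\tfrac12\big(y^t+P_i(y^t)\big),\qquad y^t=2z^t-z^{t-1}.\tag{3}$$

**Proposition 1.** *For all $m$ and $k$ there is an affine instance in the plane on which, for every $\rho>0$,*
$$\operatorname{err}(z^k)\ge\tfrac17\min\big\{1,\sqrt{m/k}\big\}.$$

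*Proof.* Let $K=\max\{k,m\}$. If $k\ge\pi\sqrt K$, let $\alpha=\frac\pi k\lfloor k/(\pi\sqrt K)\rfloor$. Otherwise let $\alpha=1/(3\sqrt K)$. In both cases $|\cos k\alpha|\ge\frac12$ and $\alpha=u/\sqrt K$ with $u\in[\frac13,1]$.

Define $\vartheta$ by $\sin\vartheta=\sqrt m\sin\alpha$. Let $c=(1,0)^\top$, $A_1=(\sin\vartheta,\cos\vartheta)$ and $A_2=(\sin\vartheta,-\cos\vartheta)$, and give no constraints to the other nodes. Then $\bar Qc=2\sin^2(\alpha)\,c$. By (3) we have $c-z^t=\zeta_tc$, where

$$\zeta_{t+1}=\cos^2(\alpha)\,(2\zeta_t-\zeta_{t-1}),\qquad\zeta_{-1}=\zeta_0=1.$$

The solution is $\zeta_t=\cos^t(\alpha)\cos(t\alpha)$. From $\sin\alpha\ge\frac{11}{12}\alpha$ and $\cos^k\alpha\ge1-u^2/2$ we get

$$v_1(z^k)=\sqrt m\,\sin(\alpha)\,|\zeta_k|\ge\frac{11}{24}\,u\Big(1-\frac{u^2}2\Big)\sqrt{\frac mK}\ge\frac{11}{24}\cdot\frac{17}{54}\sqrt{\frac mK}\ge\frac17\sqrt{\frac mK}.\qquad\square$$

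Equation (3) suggests the following class of possible improvements.

**Definition 1.** An algorithm is a *span method* if its run on every affine instance has the following form. In each iteration, every node $i$ evaluates $P_i$ finitely many times. Each argument is a linear combination, possibly empty, of values obtained by any node in earlier iterations and values already obtained by node $i$ in the current iteration. The output is a linear combination of all values.

- The method is *oblivious* if the numbers of evaluations and the coefficients are chosen independently of the instance, either deterministically or at random. They may depend on $m$, $k$, the iteration and the node.
- The method is *uniform* if all nodes perform the same operations with the same coefficients, they share values only through averages of corresponding values over all $m$ nodes, and the output is a linear combination of such averages. The coefficients may depend on the instance in any way.

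Memory, message size and the length of the local loop are not restricted. Neither is the treatment of inequality constraints.

By (3), the ADMM extension is both oblivious and uniform. It stays oblivious under any preset schedule of penalties, relaxation, momentum or averaging. It stays uniform under adaptive restarts or an adaptive common penalty. The three-loop baseline of [1], with exact local solves, is uniform when every consensus step counts as an iteration.

## 4 Lower bound analysis

This section proves our main theorem.

**Theorem 1.** *Consider any oblivious span method with $m$ nodes and $k$ iterations.*

*(a) There is an affine instance in the plane, with one constraint per node, on which the output $x$ satisfies*
$$\mathbb E\operatorname{err}(x)\ge\frac1{100}\min\Big\{1,\frac{\sqrt m}k\Big\}.$$

*(b) Let $\kappa\ge2$ be an even integer, let $1\le\ell<m$ be an integer, and let $k\le\kappa\sqrt{\ell m}/12$. Then there is a $\kappa$-regular instance of the same kind on which the expected distance from the output to the feasible set is at least $10^{-\ell}$.*

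Part (b) shows that good conditioning does not remove the factor $\sqrt m$. Reaching distance $\varepsilon$ on $\kappa$-regular instances takes $\Omega(\kappa\sqrt{m\log(1/\varepsilon)})$ iterations when $10^{-m}\le\varepsilon<1/10$.

We split the proof into four lemmas, all of which refer to one family of instances. Let $N\ge2$ be even, $d=m-1$ and $c=(1,0)^\top$. For $s\in\mathbb Z_N^d$ put $s_m=0$, and let node $i$ hold the line through $c$ at angle $\pi s_i/N$ to the first axis. Then

$$Q_i=\frac12\begin{pmatrix}1-\cos(2\pi s_i/N)&-\sin(2\pi s_i/N)\\-\sin(2\pi s_i/N)&1+\cos(2\pi s_i/N)\end{pmatrix}.\tag{4}$$

For $s=0$ all lines coincide and contain the origin. As soon as one line is turned, only $c$ is feasible.

**Lemma 1.** *If $s\ne0$, then $v(x)\ge\frac{\sqrt2}N\|x-c\|$ for all $x$. In particular, the instance is $N$-regular.*

*Proof.* Two of the lines enclose an angle of at least $\pi/N$. For $x\ne c$, the line through $c$ and $x$ therefore encloses an angle of at least $\pi/(2N)$ with one of them. Thus $v(x)\ge\sin(\frac\pi{2N})\|x-c\|$. Concavity of the sine gives $\sin\frac\pi{2N}\ge\frac2N\sin\frac\pi4$. $\square$

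Represent $\mathbb Z_N$ by $\{0,\dots,N-1\}$. For $\xi\in\mathbb Z_N^d$ let

$$|\xi|=\sum_{j=1}^d\min\{\xi_j,N-\xi_j\},\qquad\chi_\xi(s)=e^{2\pi\mathrm i\,\xi^\top s/N}.$$

A function on $\mathbb Z_N^d$ has *degree at most $t$* if it is a linear combination of characters $\chi_\xi$ with $|\xi|\le t$. For vectors and matrices this is meant entrywise. Since $|\xi+\omega|\le|\xi|+|\omega|$, the degree of a product is at most the sum of the degrees.

**Lemma 2.** *Fix the random choices of the method, and let $x(s)$ be its output on instance $s$. Then $x(s)$ has degree at most $k$, and $x(0)=0$.*

*Proof.* Assume that all values obtained before iteration $t$ have degree at most $t-1$. We claim that every value obtained by node $i$ in iteration $t$ has the form $u+Q_iw$, with $u$ and $w$ of degree at most $t-1$.

Earlier values have this form with $w=0$. Linear combinations preserve the form, because their coefficients do not depend on $s$. By (2), so does $P_i$. This proves the claim. By (4), $Q_i$ has degree at most one, so the new values have degree at most $t$. Induction on $t$ gives the degree bound.

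For $s=0$ we have $P_i(0)=0$ for all $i$, so all values vanish. $\square$

An accurate method thus yields a function of low degree that equals one at $s=0$ and is small elsewhere, namely $1-c^\top x(s)$. The next lemma limits how small it can be.

**Lemma 3.** *Let $q$ have degree at most $k$, with $q(0)=1$ and $|q(s)|\le\delta$ for all $s\ne0$. Then, for $\xi$ uniformly distributed on $\mathbb Z_N^d$,*
$$\delta\ge\Pr\big[\,|\xi|>dN/4+k/2\,\big].$$

*Proof.* Let

$$U=\{\xi:|\xi|>dN/4+k/2\},\qquad L=\{\xi:|\xi|<dN/4-k/2\}.$$

Adding $N/2$ to every coordinate changes $|\xi|$ into $dN/2-|\xi|$. Hence $U$ and $L$ have the same cardinality $a$, and we may assume $a>0$. Put $\psi_U=\sum_{\xi\in U}\chi_\xi$ and $\psi_L=\sum_{\xi\in L}\chi_\xi$.

Every character $\chi_\xi$ that occurs in $q\psi_L$ has $|\xi|<dN/4+k/2$, so it does not occur in $\psi_U$. Orthogonality of the characters gives

$$0=\sum_sq(s)\psi_L(s)\overline{\psi_U(s)}=a^2+\sum_{s\ne0}q(s)\psi_L(s)\overline{\psi_U(s)}.$$

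It also gives $\sum_s|\psi_U(s)|^2=\sum_s|\psi_L(s)|^2=aN^d$. By the Cauchy–Schwarz inequality, $a^2\le\delta\,aN^d$, that is, $\delta\ge a/N^d$. $\square$

The random variable $|\xi|$ fluctuates on the scale $N\sqrt m$. This is where the accuracy and the number of nodes are multiplied.

**Lemma 4.** *If $1\le\ell<m$ is an integer and $k\le N\sqrt{\ell m}/12$, then*
$$\Pr\big[\,|\xi|>dN/4+k/2\,\big]\ge10^{-\ell}.$$

*Proof.* The variables $X_j=\min\{\xi_j,N-\xi_j\}-N/4$ are independent, symmetric and bounded by $N/4$ in absolute value. Direct summation gives their variance as $\sigma^2=N^2/48+1/6$. Hence $\mathbb EX_j^4\le N^2\sigma^2/16\le3\sigma^4$.

A sum $Y$ of $b$ of these variables therefore has $\mathbb EY^2=b\sigma^2$ and $\mathbb EY^4\le3b^2\sigma^4$. The Paley–Zygmund inequality states that $\Pr[Z>\theta\,\mathbb EZ]\ge(1-\theta)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ and $\theta\in[0,1]$. With $Z=Y^2$, $\theta=3/16$ and the symmetry of $Y$, it yields

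$$\Pr\big[Y>N\sqrt b/16\big]\ge\tfrac16\big(\tfrac{13}{16}\big)^2>\tfrac1{10}.$$

Partition the $d$ coordinates into $\ell$ blocks, each of size at least $\lfloor d/\ell\rfloor\ge m/(2\ell)$. With probability at least $10^{-\ell}$ the event above occurs in every block. In that case

$$|\xi|-\frac{dN}4>\frac{\ell N}{16}\sqrt{\frac m{2\ell}}\ge\frac{N\sqrt{\ell m}}{24}\ge\frac k2.\qquad\square$$

We can now combine the lemmas.

*Proof of Theorem 1.* Suppose that $k\le N\sqrt{\ell m}/12$, and let $\delta=\max_{s\ne0}\mathbb E\|x(s)-c\|$. We claim that $\delta\ge10^{-\ell}$. We may assume that $\delta$ is finite, and define

$$q(s)=\mathbb E\,c^\top\big(c-x(s)\big).$$

The functions of degree at most $k$ form a finite-dimensional linear space. So by Lemma 2, $q$ has degree at most $k$ and $q(0)=1$. Moreover $|q(s)|\le\delta$ for $s\ne0$. Lemmas 3 and 4 prove the claim.

Part (b) follows with $N=\kappa$ and Lemma 1. For part (a), take $\ell=1$ and

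$$N=2\lceil6k/\sqrt m\,\rceil\le14\max\{1,k/\sqrt m\}.$$

By Lemma 1, some instance has expected error at least $\sqrt2/(10N)$. Since $\sqrt2/140>1/100$, the bound follows. $\square$

Strict feasibility does not help a deterministic oblivious method that applies the same coefficients to projections onto arbitrary convex sets. Replace each line by the strip $|A_i(x-c)|-\gamma\le0$. This moves each projection by at most $\gamma$, and hence the output by $O(\gamma)$. Part (a) thus persists under Slater's condition, for a sufficiently small $\gamma>0$ that depends on the method.

## 5 Uniform methods with adaptive coefficients

Lemma 2 fails when the coefficients depend on the data. The bound nevertheless survives as long as all nodes are treated alike.

**Theorem 2.** *For all $m$ and $k$ there is an affine instance in dimension $2k+2$ on which every uniform span method with $k$ iterations has error at least $\frac16\min\{1,\sqrt m/k\}$.*

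*Proof.* Let $\mathcal K_t=\operatorname{span}\{\bar Qc,\dots,\bar Q^tc\}$ and $\mathcal K_0=\{0\}$. By (2) and induction, corresponding values in iteration $t$ have the form $u+Q_iw$, where $u\in\mathcal K_{t-1}$ and $w\in\mathbb Rc+\mathcal K_{t-1}$ do not depend on $i$. Their average $u+\bar Qw$ lies in $\mathcal K_t$. The output $x$ therefore lies in $\mathcal K_k$.

Let $\sigma_0<\dots<\sigma_k$ be the points of $[1/(4k^2),1]$ at which the Chebyshev polynomial $T_k$, transformed to this interval, alternates between $1$ and $-1$. Let $L_0,\dots,L_k$ be the Lagrange basis polynomials for these points. The numbers $L_j(0)$ alternate in sign as well. Interpolating the transformed polynomial at zero gives

$$T:=\sum_j|L_j(0)|=T_k\Big(\frac{4k^2+1}{4k^2-1}\Big)=\cosh\Big(k\ln\frac{2k+1}{2k-1}\Big)\le\cosh(\ln3)=\frac53.$$

Let $b=\lfloor m/2\rfloor$ and $\gamma=\min\{1,\sqrt b/(2k)\}$. Since $\gamma^2\le b\sigma_j\le b$, there are numbers $\beta_{lj}\in[0,1]$ with

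$$\sum_{l=1}^b\beta_{lj}=b\sigma_j,\qquad\beta_{1j}\ge\gamma^2.$$

Take an orthonormal basis $e_0,e_0',\dots,e_k,e_k'$. For $l=1,\dots,b$, give nodes $2l-1$ and $2l$ the rows

$$\sqrt{\beta_{lj}}\;e_j\pm\sqrt{1-\beta_{lj}}\;e_j',\qquad j=0,\dots,k,$$

with one sign for each node. If $m$ is odd, the last node has no constraints. Then $\bar Qe_j=\frac{2b}m\sigma_je_j$. Finally, let $c=\sum_jc_je_j$ with $c_j^2=|L_j(0)|/T$, so that $\|c\|=1$.

Since $x\in\mathcal K_k$, we have $c-x=\sum_jp(\sigma_j)c_je_j$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. Interpolation and the Cauchy–Schwarz inequality give

$$1=\sum_jL_j(0)p(\sigma_j)\le T\sum_jc_j^2\,|p(\sigma_j)|\le T\,\|c-x\|.$$

As $c-x$ lies in the span of the $e_j$, we obtain $v_1(x)\ge\gamma\|c-x\|\ge\frac35\gamma$. The claim follows from $b\ge m/3$. $\square$

## 6 Upper bound analysis

### 6.1 A matching algorithm with two loops

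Both lower bounds are attained with the structure of [1], that is, one consensus loop around unconstrained local problems. We use the classical multiplier update for inequalities [20] and return an average of the iterates.

With Section 7 in mind, we state the algorithm for a finite family of *groups* $e\subseteq\{1,\dots,m\}$, where repetitions are allowed. Each group has a consensus variable $z_e$ and a penalty $\rho_e>0$. A central node corresponds to one group that contains all nodes. Put $f_1=f$ and $f_i=0$ for $i>1$, and fix $\rho>0$.

**Algorithm 1.** Initialize all variables to zero. For $t=1,\dots,k$ compute

$$\begin{aligned}
x_i^t&=\operatorname*{argmin}_x\ f_i(x)+\tfrac1{2\rho}\big\|\max\{0,\mu_i^{t-1}+\rho g_i(x)\}\big\|^2+\tfrac1{2\rho}\big\|\eta_i^{t-1}+\rho h_i(x)\big\|^2\\
&\hspace{5em}+\sum_{e\ni i}\Big((\lambda_{ie}^{t-1})^\top x+\tfrac{\rho_e}2\|x-z_e^{t-1}\|^2\Big),\\
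z_e^t&=\tfrac1{|e|}\textstyle\sum_{i\in e}x_i^t,\qquad\lambda_{ie}^t=\lambda_{ie}^{t-1}+\rho_e(x_i^t-z_e^t),\\
\mu_i^t&=\max\{0,\mu_i^{t-1}+\rho g_i(x_i^t)\},\qquad\eta_i^t=\eta_i^{t-1}+\rho h_i(x_i^t).
\end{aligned}$$

Return $\bar x_1$, where a bar denotes the average over $t=1,\dots,k$.

Algorithm 1 is an oblivious span method. On an affine instance, let

$$w_i=\sum_{e\ni i}\rho_e,\qquad y=\frac1{w_i}\Big(\sum_{e\ni i}(\rho_ez_e^{t-1}-\lambda_{ie}^{t-1})-A_i^\top\eta_i^{t-1}\Big).$$

Then $x_i^t=(w_iy+\rho P_i(y))/(w_i+\rho)$, and $A_i^\top\eta_i$ increases by $w_i(y-x_i^t)$. With a single group, the multiplier $\lambda_{1e}$ and the iterates of node 1 are local values, so for a uniform method we return $\bar z_e$ instead.

**Theorem 3.** *Run Algorithm 1 on a normalized instance, with one group that contains all nodes and with $\rho=\rho_e=\sqrt{12/m}$. Then*
$$\operatorname{err}(\bar x_1)\le\sqrt{12m}/k.$$
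*The same bound holds for the uniform variant that uses $f_i=f/m$ and returns $\bar z_e$.*

We prove a bound for general groups. A *chain* from node $i$ consists of nodes $i=i_0,\dots,i_p=1$ and distinct members $e_1,\dots,e_p$ of the family, such that $i_{l-1}\ne i_l$ and both lie in $e_l$. Its *resistance* is $\sum_l1/\rho_{e_l}$.

**Lemma 5.** *Suppose that every node has a chain of resistance at most $R$, and let $W=\sum_e|e|\rho_e$. On a normalized instance,*
$$\operatorname{err}(\bar x_1)\le\frac{W+8R+4/\rho}{2k}.$$

*Proof.* By its optimality condition, $x_i^t$ minimizes the convex function

$$f_i(x)+(\mu_i^t)^\top g_i(x)+(\eta_i^t)^\top h_i(x)+\sum_{e\ni i}\big(\lambda_{ie}^t+\rho_e(z_e^t-z_e^{t-1})\big)^\top x.$$

Collect all multipliers in a vector $y^t$, and the corresponding residuals $g_i(x_i^t)$, $h_i(x_i^t)$ and $x_i^t-z_e^t$ in a vector $r^t$. Compare $x_i^t$ with $x^*$ and sum over $i$. Since $\mu_i^t\ge0$ and $\sum_{i\in e}\lambda_{ie}^t=0$, we get

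$$\begin{aligned}
\sum_if_i(x_i^t)-f^*+(y^t)^\top r^t&\le\sum_e|e|\rho_e\,(z_e^t-z_e^{t-1})^\top(x^*-z_e^t)\\
&\le\sum_e\frac{|e|\rho_e}2\big(\|x^*-z_e^{t-1}\|^2-\|x^*-z_e^t\|^2\big).
\end{aligned}$$

Let $\hat y$ be any multiplier vector with $\hat\mu\ge0$, and let $\tau_j$ be the penalty that belongs to coordinate $j$. Then

$$(\hat y_j-y_j^t)\,r_j^t\le\frac{(\hat y_j-y_j^t)(y_j^t-y_j^{t-1})}{\tau_j}\le\frac{(\hat y_j-y_j^{t-1})^2-(\hat y_j-y_j^t)^2}{2\tau_j}.$$

The first inequality is an equality unless the update is truncated. In that case it follows from $y_j^t=0$, $\hat y_j\ge0$ and $\tau_jr_j^t\le-y_j^{t-1}$.

Let $r$ be the residual vector at the averaged iterates. Adding these inequalities, summing over $t$ and using convexity gives

$$\sum_if_i(\bar x_i)-f^*+\hat y^\top r\le\frac1{2k}\Big(W+\sum_j\frac{\hat y_j^2}{\tau_j}\Big).\tag{5}$$

Choose $i$ with $v_i(\bar x_1)=v(\bar x_1)$. Choose $(\hat\mu_i,\hat\eta_i)$ of norm at most 2 such that it contributes $2v_i(\bar x_i)$ to $\hat y^\top r$. Choose $u$ of norm at most 2 with $u^\top(\bar x_1-\bar x_i)=2\|\bar x_1-\bar x_i\|$. Along the chain from $i$, put $\hat\lambda_{i_le_l}=u$ and $\hat\lambda_{i_{l-1}e_l}=-u$. All other entries of $\hat y$ are zero.

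The contributions of the chain telescope. Since $v_i$ is 1-Lipschitz,

$$\hat y^\top r=2v_i(\bar x_i)+2\|\bar x_1-\bar x_i\|\ge2v(\bar x_1),\qquad\sum_j\hat y_j^2/\tau_j\le4/\rho+8R.$$

Inequalities (1) and (5) finish the proof. $\square$

*Proof of Theorem 3.* The first claim is Lemma 5 with $W=m\rho$ and $R=1/\rho$.

For the variant, note that (5) only uses $\sum_if_i=f$, and that $f(\bar z_e)\le\frac1m\sum_if(\bar x_i)$. Choose $i$ with $v_i(\bar z_e)=v(\bar z_e)$ and $(\hat\mu_i,\hat\eta_i)$ as before. Let $\hat\lambda_{ie}$ have norm at most 2 and contribute $2\|\bar x_i-\bar z_e\|$. Then (1) and (5) give $\operatorname{err}(\bar z_e)\le(m\rho+8/\rho)/(2k)\le\sqrt{12m}/k$. $\square$

### 6.2 Coefficients that depend on the data and the node

The factor $\sqrt m$ disappears if the central node weights the compute nodes according to their replies.

**Theorem 4.** *There is a span method whose error after $k$ iterations is at most $4/k$ on every normalized instance, for every $m$. In each iteration, every compute node solves one unconstrained convex problem, and the central node minimizes the sum of $f$, a quadratic, and a maximum of $m$ affine functions.*

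*Proof.* Let $\phi_i(y)=\min_u v_i(u)+\frac k4\|u-y\|^2$. This Moreau envelope is convex, its gradient is $\frac k2$-Lipschitz, and $v_i-\frac1k\le\phi_i\le v_i$. Define

$$F=f+2\max_i\phi_i,\qquad M_y(x)=f(x)+2\max_i\big(\phi_i(y)+\nabla\phi_i(y)^\top(x-y)\big).$$

Then $M_y(x)\le F(x)\le M_y(x)+\frac k2\|x-y\|^2$. Start from $x^0=w^0=0$, let $\theta_t=2/(t+1)$, and iterate

$$\begin{aligned}
y^t&=(1-\theta_t)x^{t-1}+\theta_tw^{t-1},\\
w^t&=\operatorname*{argmin}_x\ M_{y^t}(x)+\tfrac kt\|x-w^{t-1}\|^2,\\
x^t&=(1-\theta_t)x^{t-1}+\theta_tw^t.
\end{aligned}$$

Convexity of $M_{y^t}$, strong convexity of the central problem and $M_{y^t}(x^*)\le f^*$ give

$$\begin{aligned}
F(x^t)&\le(1-\theta_t)F(x^{t-1})+\theta_t\Big(M_{y^t}(w^t)+\tfrac kt\|w^t-w^{t-1}\|^2\Big)\\
&\le(1-\theta_t)F(x^{t-1})+\theta_t\Big(f^*+\tfrac kt\big(\|x^*-w^{t-1}\|^2-\|x^*-w^t\|^2\big)\Big).
\end{aligned}$$

Subtract $f^*$, multiply by $t(t+1)$ and sum over $t$. This yields $F(x^k)-f^*\le2/(k+1)$. Since $f+2v\le F+2/k$, the error bound follows from (1).

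On affine instances, $\nabla\phi_i(y)$ is a scalar multiple of $y-P_i(y)$, and $w^t-w^{t-1}$ is a linear combination of these gradients. Hence this is a span method. $\square$

## 7 Constraints distributed over a network

Finally, let the nodes form a connected graph $G$ of diameter $D$, without a central node. A span method *runs on $G$* if a value obtained by node $j$ in iteration $t$ is used by node $i$ no earlier than in iteration $t+\operatorname{dist}_G(i,j)$. A set of nodes is *$r$-separated* if its pairwise distances are at least $r$. Let

$$\Psi(G)=\max\big\{r\sqrt{|S|}\;:\;r\in\mathbb N,\ S\text{ is }r\text{-separated},\ |S|\ge2\big\}.$$

**Theorem 5.** *For every connected graph $G$, every oblivious span method that runs on $G$ for $k$ iterations has expected error at least*
$$\tfrac1{200}\min\{1,\Psi(G)/k\}$$
*on some affine instance in the plane. Conversely, with suitable groups and penalties, Algorithm 1 runs on $G$ and has error at most $10\,\Psi(G)\log_2(2D)/k$ on every normalized instance.*

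*Proof.* Let $r$ and $S$ attain $\Psi(G)$, and give no constraints to the nodes outside $S$. Their projections are the identity and can be eliminated by substitution. By the triangle inequality, a value obtained at a node of $S$ is then used at another node of $S$ at least $r$ iterations later.

Merging blocks of $r$ consecutive iterations thus gives an oblivious span method with $|S|$ nodes and $\lceil k/r\rceil$ iterations. Theorem 1(a) and $\lceil k/r\rceil\le\max\{1,2k/r\}$ prove the lower bound.

For the upper bound let $J=\lfloor\log_2D\rfloor+1$. For $j=0,\dots,J$, let $S_j$ be an inclusion-maximal $2^j$-separated set that contains node 1. Then $S_0$ contains all nodes and $S_J=\{1\}$.

For $j<J$, maximality lets us join each node of $S_j$ to $S_{j+1}$ by a path with fewer than $2^{j+1}$ edges. Add each edge of each such path as a new group, with penalty $2/\sqrt{|S_j|}$. Following one path per level gives a chain from every node. With $\Sigma=\sum_{j<J}2^j\sqrt{|S_j|}\ge1$, we have $W\le8\Sigma$ and can take $R=\Sigma$. Lemma 5 with $\rho=1$ bounds the error by $10\Sigma/k$.

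Each term of $\Sigma$ is at most $\Psi(G)$. This holds by definition if $|S_j|\ge2$, and otherwise because $2^j\le D\le\Psi(G)$. Hence $\Sigma\le\Psi(G)\log_2(2D)$. $\square$

For example, $\Psi(G)$ has order $\sqrt m$ for complete graphs and square grids, and order $m$ for paths. For a tree that consists of several equally long paths joined at one end, it has order $\sqrt{mD}$.

## 8 Conclusions

We have determined how far the ADMM extension of Giesen and Laue can be improved by an oblivious or a uniform span method. On normalized instances its last iterate needs $\Omega(m/\varepsilon^2)$ iterations in the worst case. This can be reduced to $\Theta(\sqrt m/\varepsilon)$, with two nested loops and unconstrained subproblems, and no further within either class. A span method can avoid the dependence on $m$ only by being neither oblivious nor uniform, and weighting the nodes according to their replies is enough for this.

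These are worst-case bounds, so they do not conflict with the good behavior reported in [1] on random data. We leave open whether the dependence on $\log(1/\varepsilon)$ in Theorem 1(b) is tight, and how to close the logarithmic gap in Theorem 5.
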